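# One Learning Run Identifies the Full Reward in Multi-Agent Learning from Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent "Learning from a Learner" (LfL), an observer infers the rewards of agents who run soft policy iteration in a Markov game. The main theorem of Caliskan, Chini and Maghsudi (2023) recovers each reward only after averaging over the opponents' actions, and only up to a shaping that changes from round to round. We show that a single run generically determines the full joint-action reward, and we find the exact number of updates needed. Let there be $n\ge2$ states, $m$ own actions and $B$ joint actions of the opponents. For almost every transition kernel, **every** reward profile and almost every initial policy, $H$ updates determine the reward up to one shaping if and only if
$$H\ge B+\Big\lceil \frac{B-1}{\min(m,n)-1}\Big\rceil .$$
For **every** kernel, every full-support initial policy and almost every reward profile, $B+n(B-1)$ updates reveal all that behaviour can reveal, and this bound is also tight. Both results rest on a new fact: the policies of a run are algebraically independent functions of its parameters. We also determine the exact count for rewards that depend on the opponents through features, which answers an open question of Liu and Lin (2026).

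## 1. Introduction

Inverse Reinforcement Learning (IRL) asks for the reward that explains an agent's behaviour. In a game, much of the value of the answer lies in how the reward depends on the other agents. To predict how a car will react to a new driver, its average payoff for merging into today's traffic is not enough. One needs its payoff when the other car yields and its payoff when the other car does not.

Caliskan et al. (2023) study agents who learn by multi-agent soft policy iteration (MA-SPI). Their Theorem 5.1 says that one update of agent $i$ reveals $\mathbb E_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}}[R^i+sh]$ for some shaping $sh$. Beyond shaping, this leaves $nm(B-1)$ dimensions of the reward undetermined. Their algorithm pools several updates, but they do not show that pooling removes this ambiguity.

There are two obstacles to showing it. First, each update brings a new unknown shaping. Second, the observer does not choose the opponents' policies. They come from a deterministic recursion with finitely many parameters, including the unknown reward itself. Long runs therefore fill only a null set of policy sequences, and a rank condition valid for almost every sequence could fail on every run.

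We overcome both obstacles.

- No nonzero polynomial in the policies vanishes on all runs (Theorem 4.5). Thus a generic run identifies as many dimensions of the reward as the best designed sequence of opponent policies of the same length.
- We determine how many updates identify the joint-action reward, for almost every kernel and for the worst kernel (Theorem 5.1 and Proposition 7.2). The results cover general-sum, zero-sum and common-reward games.
- We bound the error of the recovered joint-action reward when the policies are estimated (Theorem 6.1).

For example, take two agents with five actions each and at least five states. Generically, six updates determine both rewards up to shaping, however large the state space is. Five never do.

## 2. Related Work

LfL is due to Jacq et al. (2019), and Ramponi et al. (2020) treat gradient learners. We use the multi-agent model of Caliskan et al. (2023). The shaping ambiguity goes back to Ng et al. (1999). Cao et al. (2021) and Rolland et al. (2022) reduce it by observing experts in several environments that satisfy a rank condition. Freihaut and Ramponi (2024) and Liao et al. (2025) study identification from equilibrium play.

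An and Du (2026) infer payoffs from learning trajectories. Their identifiability theorem takes as given the logit response to each opponent action profile. Bergerault et al. (2026) show that one fixed policy pair can be insufficient, and give finite-sample guarantees for an observer who controls the leader in a normal-form game. Our observer controls nobody.

The closest work is Liu and Lin (2026), who count the externally supplied opponent policies needed to identify payoffs in a dynamic game. They introduce the feature model of Definition 3.2 and obtain the exact count when two transition kernels are available. For one kernel they prove a lower bound, their (3.3), and give a construction that in general uses more policies. They verify the lower bound on a finite grid of sizes and leave open whether it is always attained. Proposition 5.3 shows that it is. The necessity half of that proposition follows their argument. The sufficiency half, and the passage from supplied policies to those produced by learning, are new.

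Our tool for that passage is the theorem of Ax (1971). Treating a tower of exponentials and logarithms one level at a time is in the spirit of Risch (1979). Marcotte and Bruna (2026) use Ax's theorem for a different purpose, interpolation by attention networks.

## 3. Problem Setting

**Definition 3.1.** A Markov game has $N\ge2$ agents, states $\mathcal S=\{0,\dots,n-1\}$, action sets $\mathcal A^j=\{0,\dots,m_j-1\}$ with $m_j\ge2$, a kernel $P$, rewards $R^j:\mathcal S\times\mathcal A^1\times\dots\times\mathcal A^N\to\mathbb R$, and a discount $\gamma\in(0,1)$. A joint policy is a product $\boldsymbol\pi=\prod_j\pi^j$ of stationary policies.

When agent $i$ is fixed, we write $a$ for its action and $b$ for the joint action of its opponents. We put $m=m_i$ and $B=\prod_{j\neq i}m_j$. An *opponent policy* $\sigma$ is always a product of individual policies. We treat $P(s,a,b)$ as a row vector, write $P_\sigma(s,a)$ for its mean over $b\sim\sigma(s)$, and write $P_{\boldsymbol\pi}$ for the state transition matrix. A *shaping* is a function
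$$(s,a,b)\mapsto g(s)-\gamma P(s,a,b)g,\qquad g\in\mathbb R^n .$$
The shapings form an $n$-dimensional space $\mathrm{Sh}$ that contains the constants.

**Definition 3.2.** Let $F$ be a $k$-dimensional space of functions of $b$ that contains the constants. The associated *reward model* for agent $i$ is
$$W=\{D:\ D(s,a,\cdot)\in F\text{ for all }s,a\}.$$

The case $k=B$ is the unrestricted model of Caliskan et al. A smaller $F$ can express, for instance, that the opponents' effects are additive.

The observer knows $P$, $\gamma$ and the update rule. Until Section 6, it sees the policies exactly.

## 4. Multi-agent Soft Policy Iteration

### 4.1. Policy Evaluation and Improvement

For a function $X$ of the state and joint action, let $X_{\boldsymbol\pi}(s)$ be its mean under $\boldsymbol\pi(s)$, and define
$$V_{\boldsymbol\pi}X=(I-\gamma P_{\boldsymbol\pi})^{-1}X_{\boldsymbol\pi},\qquad 
Q^i_{\boldsymbol\pi}X(s,a)=\mathbb E_{b\sim\boldsymbol\pi^{-i}(s)}\big[X(s,a,b)+\gamma P(s,a,b)V_{\boldsymbol\pi}X\big],$$
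$$L^i_{\boldsymbol\pi}X(s,a)=Q^i_{\boldsymbol\pi}X(s,a)-Q^i_{\boldsymbol\pi}X(s,0).$$
These maps are linear in $X$ and rational in $\boldsymbol\pi$. Their denominator $\det(I-\gamma P_{\boldsymbol\pi})$ vanishes at no policy.

A run starts from a full-support policy $\boldsymbol\pi_0$. Let $\eta^i_h(s)$ be the entropy of $\pi^i_h(\cdot|s)$, and let $\ell^i_h(s,a)=\ln\big(\pi^i_h(a|s)/\pi^i_h(0|s)\big)$. With entropy coefficient $\alpha>0$, the soft Q-function of agent $i$ is $\widetilde Q^i_h=Q^i_{\boldsymbol\pi_h}(R^i+\alpha\eta^i_h)-\alpha\eta^i_h$. All agents simultaneously set $\pi^i_{h+1}\propto(\pi^i_h)^{1-\beta}\exp(\beta\widetilde Q^i_h/\alpha)$, that is,
$$\ell^i_{h+1}=(1-\beta)\ell^i_h+\beta L^i_{\boldsymbol\pi_h}\big(R^i/\alpha+\eta^i_h\big).\tag{1}$$
MA-SPI is the case $\beta=1$. We allow any $\beta\in(0,1]$.

### 4.2. What One Update Reveals

For an opponent policy $\sigma$, let $\mathcal N(\sigma)$ be the space of all $D$ that admit a *potential* $g\in\mathbb R^n$ with
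$$\mathbb E_{b\sim\sigma(s)}D(s,a,b)=g(s)-\gamma P_\sigma(s,a)g\qquad\text{for all }s,a.\tag{2}$$
The next lemma is the form of Theorem 5.1 of Caliskan et al. that we need.

**Lemma 4.1.** *We have $\ker L^i_{\boldsymbol\pi}=\mathcal N(\boldsymbol\pi^{-i})$. The potential of $D\in\mathcal N(\boldsymbol\pi^{-i})$ is unique and equals $V_{\boldsymbol\pi}D$.*

*Proof.* If $Q^i_{\boldsymbol\pi}D(s,a)$ does not depend on $a$, it equals its $\pi^i$-mean $V_{\boldsymbol\pi}D(s)$. This is (2) with $g=V_{\boldsymbol\pi}D$. Conversely, averaging (2) over $\pi^i$ gives $g=V_{\boldsymbol\pi}D$, and then (2) says that $Q^i_{\boldsymbol\pi}D(s,a)=g(s)$. □

Write $\mathcal N(\sigma_1,\dots,\sigma_H)=\bigcap_t\mathcal N(\sigma_t)$. For a finite set $J$ of rounds, put
$$\mathcal N_J=\bigcap_{h\in J}\mathcal N(\boldsymbol\pi_h^{-i}),\qquad \mathcal N_\infty=\bigcap_{\sigma}\mathcal N(\sigma).$$
If $R^i\in W$, the rewards in $W$ that solve the linear equations (1) for $h\in J$ are exactly
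$$R^i+(W\cap\mathcal N_J).$$
Rewards that differ by an element of $\mathcal N_\infty\supseteq\mathrm{Sh}$ give the same update at every joint policy, so no run can distinguish them.

### 4.3. Algebraic Independence of a Run

Some genericity is necessary. If $R^j=\alpha\ln\pi_0^j$ for all $j$, the run never moves. We show that it suffices for *either* the rewards *or* the initial policy to be generic.

**Definition 4.2.** An affine space $\mathcal R$ of reward profiles is *rich* if, for each agent $i$, there are a reward model $W^i$ with $\dim F^i\ge2$ and a vector $\kappa\in\mathbb R^N$ with $\kappa_i\ne0$ such that $\mathcal R$ is invariant under adding $(\kappa_1Z,\dots,\kappa_NZ)$ for all $Z\in W^i$.

A kernel is *interactive* if, for every agent $i$, state $s$ and nonzero $c\in\mathbb Z^{m_i}$ with $\sum_ac(a)=0$, the map $b\mapsto\sum_ac(a)P(s,a,b)$ is not constant.

The classes of all general-sum, all zero-sum and all common-reward games are rich. So is any product of reward models with $\dim F^i\ge2$. For $n\ge2$ almost every kernel is interactive, because the other kernels lie in countably many proper affine subspaces.

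**Assumption 4.3.** The run depends on a parameter $\theta\in\mathbb R^p$ in one of two ways.

- **Regime A (generic rewards).** The kernel $P$ and the full-support policy $\boldsymbol\pi_0$ are arbitrary and fixed. The parameter $\theta$ is an affine coordinate on a rich class. Put $h_0=1$.
- **Regime B (generic start).** The kernel is interactive, the rewards are arbitrary and fixed, and $\theta=\ell_0$. Put $h_0=0$.

Regime A includes the uniform initialization of Caliskan et al. In both regimes every $\boldsymbol\pi_h$ is real-analytic on $\mathbb R^p$.

Call a list of functions *$\mathbb Q$-free* if no nontrivial integer combination of them is constant. We recall Theorem 3 of Ax (1971), specialized to the field of fractions of analytic functions with the partial derivatives.

**Theorem 4.4** (Ax). *Let $y_1,\dots,y_r$ be $\mathbb Q$-free real-analytic functions on $\mathbb R^p$ whose Jacobian has generic rank $\varrho$. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\varrho$.*

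We use the consequence
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,y,e^y)\ge r+p.\tag{3}$$
To see it, note that a function algebraic over $\mathbb R(f_1,\dots,f_l)$ has its gradient in the span of the $\nabla f_j$ over the field of fractions. The gradients of $y$ and $e^y$ span a space of dimension $\varrho$. So we can adjoin $p-\varrho$ coordinates of $\theta$ one by one, each transcendental over the preceding field.

**Theorem 4.5** (Algebraic independence). *Under Assumption 4.3, the functions*
$$\theta\mapsto\pi^j_h(a|s),\qquad h\ge h_0,\quad 1\le j\le N,\quad s\in\mathcal S,\quad a\ne0,$$
*are algebraically independent over $\mathbb R$. Hence any nonzero polynomial in them is nonzero for almost every $\theta$.*

*Proof.* The last claim follows from the first, since a nonzero analytic function has a null zero set.

Let $x_h$ and $\ell_h$ list the probabilities and logits of round $h$ with $a\neq0$, and let $z^j_h(s)=-\ln\pi^j_h(0|s)$. For each agent and state,
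$$z_h=\eta_h+\sum_{a\ne0}x_h(a)\ell_h(a),\qquad e^{z_h}=\frac1{1-\sum_{a\neq0}x_h(a)},\qquad e^{\ell_h(a)}=x_h(a)e^{z_h}.\tag{4}$$
Consider the lists
$$\mathcal Y_h=(\ell_t,z_t)_{h_0\le t\le h},\qquad \mathcal G_h=\big(\theta,(x_t,\eta_t)_{h_0\le t\le h}\big),$$
and the field $\mathbb F_h=\mathbb R(\mathcal G_h)$. By (1) and (4), $\mathbb F_h$ contains $\ell_{h+1}$, the members of $\mathcal Y_h$, and the exponentials of the members of $\mathcal Y_h$. Also $|\mathcal G_h|=p+|\mathcal Y_h|$. By (3), if $\mathcal Y_h$ is $\mathbb Q$-free, then $\mathcal G_h$ is algebraically independent.

It therefore suffices to prove by induction that every $\mathcal Y_h$ is $\mathbb Q$-free. The list $\mathcal Y_{h_0-1}$ is empty. Assume the claim for some $h\ge h_0-1$.

**Step 1: the list $(\mathcal Y_h,\ell_{h+1})$ is $\mathbb Q$-free.** Suppose that $\sum_j\langle c^j,\ell^j_{h+1}\rangle$, with integer $c^j$, equals a constant plus an integer combination of $\mathcal Y_h$. It suffices to show $c=0$. Set $c^j(s,0)=-\sum_{a\neq0}c^j(s,a)$, so that $\langle c^j,L^j_{\boldsymbol\pi}X\rangle=\langle c^j,Q^j_{\boldsymbol\pi}X\rangle$.

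If $h\ge h_0$, let $w^j(s)$ be the coefficient of $z_h^j(s)$. By (1) and (4), the relation reads
$$\beta\sum_j\big\langle c^j,Q^j_{\boldsymbol\pi_h}(R^j/\alpha+\eta^j_h)\big\rangle=\sum_{j,s}w^j(s)\Big(\eta^j_h(s)+\sum_{a\ne0}\pi^j_h(a|s)\ell^j_h(s,a)\Big)+\Psi,\tag{5}$$
where $\Psi$ is an affine combination of the $\ell_t$ with $t\le h$ and the $z_t$ with $t<h$.

Use (1) and (4) recursively to express (5) in terms of $\mathcal G_h$. The expressions for $\ell_h$ and $\Psi$ involve neither $x_h$ nor $\eta_h$. Since $\mathcal G_h$ is algebraically independent, (5) is an identity of rational functions. It thus remains true when $\theta$, the vectors $\eta_t$ and the policies $\boldsymbol\pi_t$, for $h_0\le t\le h$, are given arbitrary unrelated values.

*Regime B.* For $h=-1$ the claim is clear, since $\ell_0=\theta$. Let $h\ge0$ and fix $i$. Comparing coefficients of $\eta^i_h$ in (5) gives, for every joint policy $\boldsymbol\pi=(\pi^i,\sigma)$,
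$$\gamma\sum_{s,a}c^i(s,a)P_\sigma(s,a)\,(I-\gamma P_{\boldsymbol\pi})^{-1}=u,\qquad u:=w^i/\beta.$$
Equivalently,
$$u=\gamma\sum_s\Big[\sum_ac^i(s,a)P_\sigma(s,a)+u(s)P_{\boldsymbol\pi}(s,\cdot)\Big].$$
The bracket for $s$ depends only on $\boldsymbol\pi(s)$, so each bracket is constant. Taking point masses, we find that
$$\sum_{a'}c^i(s,a')P(s,a',b)+u(s)P(s,a,b)$$
does not depend on $(a,b)$. If $u(s)=0$, the sum over $a'$ does not depend on $b$. If $u(s)\ne0$, then $P(s,a,b)$ does not depend on $a$, so the sum over $a'$ is zero for all $b$. In both cases $c^i(s,\cdot)=0$, because $P$ is interactive.

*Regime A.* Fix $i$, a state $s_0$, and $v\in\mathbb R^{m_i}$ with mean zero under $\pi^i_0(s_0)$. For $f\in F^i$ let
$$Z(s,a,b)=\mathbf 1\{s=s_0\}\,v(a)f(b).$$
Then $(\kappa_jZ)_j$ is a direction in $\mathcal R$. If $\pi^i=\pi^i_0$, then $Z_{\boldsymbol\pi}=0$, and so
$$Q^j_{\boldsymbol\pi}Z=0\quad(j\ne i),\qquad Q^i_{\boldsymbol\pi}Z(s,a)=\mathbf 1\{s=s_0\}\,v(a)\,\langle\boldsymbol\pi^{-i}(s_0),f\rangle.\tag{6}$$

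If $h=0$, take $f=1$ and differentiate the relation in this direction. By (1) and (6), $\langle c^i(s_0,\cdot),v\rangle=0$.

If $h\ge1$, take $f\ne0$ with mean zero under $\boldsymbol\pi_0^{-i}(s_0)$, which is possible because $\dim F^i\ge2$. In (5), set $\boldsymbol\pi_1=\dots=\boldsymbol\pi_{h-1}=\boldsymbol\pi_0$. Choose $\boldsymbol\pi_h$ with $\pi_h^i=\pi_0^i$ and $\langle\boldsymbol\pi_h^{-i}(s_0),f\rangle\ne0$. Differentiate in the direction $(\kappa_jZ)_j$, holding all policies and all $\eta_t$ fixed. By (6), $Q^j_{\boldsymbol\pi_0}Z=0$ for every $j$. Hence the expressions for $\ell_1,\dots,\ell_h$ have derivative zero, and so does the right side of (5). By (6), the left side has derivative a nonzero multiple of $\langle c^i(s_0,\cdot),v\rangle$, which must again vanish.

As $v$ was arbitrary, $c^i(s_0,\cdot)$ is a multiple of $\pi^i_0(s_0)$. Its entries sum to zero, so it is zero.

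**Step 2: the list $\mathcal Y_{h+1}$ is $\mathbb Q$-free.** Apply (3) to $(\mathcal Y_h,\ell_{h+1})$. The resulting field lies in $\mathbb F_h(x_{h+1})$ and has transcendence degree at least $|\mathcal G_h|+|x_{h+1}|$. Thus $x_{h+1}$ is algebraically independent over $\mathbb F_h$.

Now suppose that an integer combination of $\mathcal Y_{h+1}$ is constant, with coefficients $c$ on $\ell_{h+1}$ and $w$ on $z_{h+1}$. Exponentiating gives
$$\prod_{j,s}\Big[\Big(1-\sum_{a\ne0}x^j_{h+1}(s,a)\Big)^{-w^j(s)-\sum_{a\ne0}c^j(s,a)}\prod_{a\ne0}x^j_{h+1}(s,a)^{c^j(s,a)}\Big]\in\mathbb F_h.$$
The bases are pairwise non-proportional polynomials of degree one in $\mathbb F_h[x_{h+1}]$. By unique factorization all exponents vanish, so $c=0$ and $w=0$. The remaining coefficients vanish by the induction hypothesis. □

## 5. Recovering the Full Reward from Learners

Fix an agent $i$ and a reward model $W$. Let $\mathcal T=\mathrm{Sh}$ if $k=B$, and let $\mathcal T$ be the space of constants if $k<B$. For $n\ge2$ define
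$$H^\star=\begin{cases}B+\Big\lceil\dfrac{B-1}{\min(m,n)-1}\Big\rceil,&k=B,\\[3mm] k+\max\Big\{\Big\lceil\dfrac{k}{m-1}\Big\rceil,\Big\lceil\dfrac{k-1}{n-1}\Big\rceil\Big\},&k<B.\end{cases}$$

**Theorem 5.1** (Recovering the joint-action reward from one run). *Under Assumption 4.3, the following hold for almost every $\theta$, simultaneously for all finite nonempty sets $J$ of rounds. Write $H=|J|$.*

*(a) The run is as informative as any design:*
$$\dim(W\cap\mathcal N_J)=\min_{\sigma_1,\dots,\sigma_H}\dim\big(W\cap\mathcal N(\sigma_1,\dots,\sigma_H)\big).$$
*In Regime A with $0\in J$, the minimum is over tuples with $\sigma_1=\boldsymbol\pi_0^{-i}$.*

*(b) If $H\ge(n+1)k-\dim(W\cap\mathcal N_\infty)$, then $W\cap\mathcal N_J=W\cap\mathcal N_\infty$. For unrestricted rewards, $H\ge B+n(B-1)$ suffices.*

*(c) Let $n\ge2$, and let $P$ lie outside a Lebesgue-null set that does not depend on the rewards. Then $W\cap\mathcal N_J=\mathcal T$ if and only if $H\ge H^\star$. Thus any $H^\star$ updates determine $R^i\in W$ up to one shaping if $k=B$, and up to a constant if $k<B$.*

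**Remark 5.2.** The rounds in $J$ need not be consecutive or include the start of the run. The reward is recovered by solving the linear equations (1).

### 5.1. The Exact Count for Designed Policies

For each state $s$, fix product distributions $\rho_1(s),\dots,\rho_k(s)$ on the opponents' actions such that $f\mapsto(\langle\rho_t(s),f\rangle)_{t\le k}$ is a bijection from $F$ to $\mathbb R^k$. We may prescribe $\rho_1(s)$ freely. Indeed, it is a nonzero functional on $F$ because $1\in F$, and point masses complete it to a basis of the dual space.

**Proposition 5.3.** *Let $n\ge2$.*

*(i) For every kernel, $W\cap\mathcal N(\sigma_1,\dots,\sigma_H)=\mathcal T$ implies $H\ge H^\star$.*

*(ii) For every $\sigma_1$ there are full-support opponent policies $\sigma_2,\dots,\sigma_{H^\star}$ such that $W\cap\mathcal N(\sigma_1,\dots,\sigma_{H^\star})=\mathcal T$ for almost every kernel.*

For $k<B$ we have $H^\star=\max\big\{\big\lceil\frac{nmk-1}{n(m-1)}\big\rceil,\big\lceil\frac{nk-1}{n-1}\big\rceil\big\}$. This is the lower bound (3.3) of Liu and Lin (2026), so (ii) answers their question.

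*Proof.* Write $H=k+T$.

(i) The space $W$ has dimension $nmk$, and each policy imposes at most $n(m-1)$ conditions. Hence $\dim\mathcal T\ge nk-Tn(m-1)$. This gives $T(m-1)\ge k-1$ if $k=B$. If $k<B$, it gives $T(m-1)\ge k-1/n$, and so $T(m-1)\ge k$.

Next consider the $D\in W$ that do not depend on $a$ and whose $\sigma_t(s)$-mean is independent of $s$ for each $t$. They form a space of dimension at least $nk-H(n-1)$, and they satisfy (2) with constant potentials. By uniqueness of potentials, such a $D$ is a shaping only if it is constant. Thus $nk-H(n-1)\le1$, that is, $T(n-1)\ge k-1$. Together these inequalities say that $H\ge H^\star$.

(ii) Let $H=H^\star$, $q=\min(m,n)$ and $\rho_1=\sigma_1$. Then $T\ge1$ and $(q-1)T\ge k-1$, so $qT\ge H-1$.

If $k<B$, choose for each $s$ a point mass $\rho_*(s)$ outside the span of $\rho_1(s),\dots,\rho_k(s)$ in $\mathbb R^B$. Choose also a function $\psi(s,\cdot)$ with mean $0$ under each $\rho_t(s)$ and mean $1$ under $\rho_*(s)$. If $k=B$, put $\psi=0$.

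*Choosing the policies.* Define $X_s:F\to\mathbb R^H$ and $\psi_s\in\mathbb R^H$ by
$$(X_sf)_t=\langle\sigma_t(s),f\rangle,\qquad(\psi_s)_t=\langle\sigma_t(s),\psi(s,\cdot)\rangle.$$
We want the following properties. The unknowns are $u\in\mathbb R^H$, $c\in\mathbb R$ and functions in $F$, and $\odot$ is the entrywise product.

1. For every set $S'$ of $q$ states, the system $u=X_sf_s$ $(s\in S')$ has only the solutions $u=c\mathbf 1$, $f_s\equiv c$. In particular, each $X_s$ is injective.
2. If $k<B$, then for every $s$ the equation $c(\mathbf 1-\psi_s)=X_sf$ has only the zero solution.
3. If $k<B$ and $m\le n$, then for every set $S'$ of $m-1$ states and every $s\notin S'$, the system $u=X_{s'}f_{s'}$ $(s'\in S')$, $(\mathbf 1-\psi_s)\odot u=X_sf$ has only the zero solution.

Each instance says that a matrix, polynomial in $\sigma_2,\dots,\sigma_H$, has the largest possible rank. Finitely many nonzero polynomials are simultaneously nonzero at some full-support tuple. It is therefore enough to satisfy each instance separately.

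Call the pair of rounds $(t,t+1)$ *gap $t$*, for $1\le t<H$. Given a set $\Gamma$ of $T$ gaps, define a schedule at state $s$ as follows. Start with $\rho_1(s)$, keep the current distribution across gaps in $\Gamma$, and move to the next $\rho$ across each of the other $k-1$ gaps. Then $X_s$ is injective, and every vector in its range is constant across each gap in $\Gamma$.

For property 1, give the $q$ states sets $\Gamma$ that together cover all gaps. This is possible because $qT\ge H-1$. Then $u=c\mathbf 1$, and injectivity gives $f_s\equiv c$.

For properties 2 and 3, let the distributions at $s$ be $\rho_1(s)$ for $T$ rounds, then $\rho_2(s),\dots,\rho_k(s)$, and finally $\rho_*(s)$. Then $\psi_s=(0,\dots,0,1)$. If $c(\mathbf 1-\psi_s)=X_sf$, the first $H-1$ coordinates force $f\equiv c$ and the last forces $c=0$. This gives property 2.

In property 3, the equation at $s$ makes $u$ constant across gaps $1,\dots,T-1$. The states of $S'$ can cover the remaining $k$ gaps, since $(m-1)T\ge k$. So $u=c\mathbf 1$, and the argument for property 2 gives $c=0$ and $f=0$. Injectivity gives $f_{s'}=0$.

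Fix policies with all three properties.

*Choosing the kernel.* Let $e_s$ be the unit row vectors, and put $E(s,a,b)=(e_s-\gamma P(s,a,b))/(1-\gamma)$. After rescaling potentials, $W\cap\mathcal N(\sigma_1,\dots,\sigma_H)$ consists of the $D$-components of the solutions of
$$\mathbb E_{b\sim\sigma_t(s)}\big[D(s,a,b)-E(s,a,b)g_t\big]=0\quad\text{for all }t,s,a,\qquad D\in W,\ g_t\in\mathbb R^n.\tag{7}$$
Consider (7) for any real array $E$ whose rows sum to one. It always has trivial solutions. For $k=B$ these are $g_t=g$, $D=Eg$, a space of dimension $n$. For $k<B$ they are $g_t=c\mathbf 1$, $D\equiv c$, a space of dimension one.

Suppose that one such array admits only trivial solutions. Then a minor of (7) certifying this is a nonzero polynomial in $E$. The map $P\mapsto E$ is an affine bijection of the arrays with row sums one. So (7) has only trivial solutions for almost every stochastic $P$, which proves (ii).

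It remains to find one such array. It need not come from a stochastic kernel. Adding states modulo $n$, take
$$E(s,a,b)=e_{s+a}\quad(a<m-1),\qquad E(s,m-1,b)=(1-\psi(s,b))\,e_{s+m-1}+\psi(s,b)\,e_0 .$$
Put $u_j=(g_t(j))_{t\le H}$. For $s+a=j$, system (7) becomes
$$X_sD(s,a,\cdot)=\begin{cases}u_j,&a<m-1,\\(\mathbf 1-\psi_s)\odot u_j+\psi_s\odot u_0,&a=m-1.\end{cases}\tag{8}$$

Let $k=B$, so that $\psi=0$. Property 1 for the states $j,j-1,\dots,j-q+1$ shows that each $u_j$ is constant. So all $g_t$ equal one vector $g$. Since $X_s$ is injective on $F=\mathbb R^B$, (7) gives $D=Eg$.

Let $k<B$. For $j=0$, both lines of (8) have right side $u_0$, so $u_0$ is constant by property 1. Subtracting a trivial solution, we may assume $u_0=0$. Now let $j\ne0$. If $m\le n$, property 3 gives $u_j=0$. If $m>n$, property 1 applied with the actions $0,\dots,n-1$ gives $u_j=c\mathbf 1$, and property 2 applied with action $m-1$ gives $c=0$. Thus all $g_t$ vanish, and $D=0$ by injectivity. □

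### 5.2. From Designed Policies to a Run

*Proof of Theorem 5.1.* (a) Stack the maps $\det(I-\gamma P_{\boldsymbol\pi_h})\,L^i_{\boldsymbol\pi_h}|_W$ for $h\in J$. By Lemma 4.1 the kernel of this matrix is $W\cap\mathcal N_J$. Its entries are polynomials in the $x_h$ with $h\in J$ and $h\ge h_0$. Let $r$ be its largest rank when these policies are chosen freely. Some $r\times r$ minor is a nonzero polynomial, and by Theorem 4.5 it is nonzero along the run for almost every $\theta$. There are only countably many $J$, so one null set serves for all of them.

(b) Take $\sigma_t=\rho_t$ for $t\le k$, with $\rho_1=\boldsymbol\pi_0^{-i}$ in Regime A. The linear map that sends $D\in W\cap\mathcal N(\sigma_1,\dots,\sigma_k)$ to its $k$ potentials is injective, by (2) and the choice of the $\rho_t$. So this space has dimension at most $nk$. While it is larger than $W\cap\mathcal N_\infty$, some further policy lowers its dimension. Hence $k+nk-\dim(W\cap\mathcal N_\infty)$ policies reach $W\cap\mathcal N_\infty$, and (a) transfers this to the run. For $k=B$, use $\dim\mathcal N_\infty\ge n$.

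(c) Necessity is Proposition 5.3(i). For sufficiency, apply Proposition 5.3(ii) with $\sigma_1=\boldsymbol\pi_0^{-i}$ in Regime A and with $\sigma_1$ uniform in Regime B. Then use (a) and the inclusion $\mathcal T\subseteq W\cap\mathcal N_J$. □

## 6. Error Bound Analysis

Theorem 6.1 of Caliskan et al. bounds the reward error after averaging over the opponents. We can now bound it at every joint action.

Suppose that $R^i\in W$ and $\|R^i\|_\infty\le R_{\max}$. Given estimates $\hat{\boldsymbol\pi}_h$ with logits $\hat\ell_h$ and entropies $\hat\eta_h$, let $\hat R^i$ solve the linear program
$$\min_{X\in W,\ \|X\|_\infty\le R_{\max}}\ \max_{h\in J}\Big\|L^i_{\hat{\boldsymbol\pi}_h}(X+\alpha\hat\eta^i_h)-\frac\alpha\beta\big(\hat\ell^i_{h+1}-(1-\beta)\hat\ell^i_h\big)\Big\|_\infty.\tag{9}$$
By equivalence of norms on $W/(W\cap\mathcal N_J)$, there is $\mu>0$ such that
$$\max_{h\in J}\|L^i_{\boldsymbol\pi_h}D\|_\infty\ge\mu\operatorname{dist}_\infty(D,W\cap\mathcal N_J)\qquad\text{for all }D\in W.$$

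**Theorem 6.1.** *Suppose that $|\ln\hat\pi^j_h(a|s)-\ln\pi^j_h(a|s)|\le\varepsilon\le1$ for all $j,s,a$ and all $h\in J\cup(J+1)$. Then*
$$\operatorname{dist}_\infty\big(\hat R^i-R^i,\ W\cap\mathcal N_J\big)\le\frac{18N(R_{\max}+\alpha\ln m)}{\beta\mu(1-\gamma)^2}\,\varepsilon .$$
*In the setting of Theorem 5.1(c) with $H\ge H^\star$, this is a uniform error bound modulo one shaping or one constant.*

*Proof.* See Appendix A. □

**Corollary 6.2.** *Suppose that these policies are estimated by the frequencies of $M$ independent actions at each state, and that all their probabilities are at least $p_{\min}$. With probability at least $1-\delta$, Theorem 6.1 applies with*
$$\varepsilon=\sqrt{\frac{12\ln\big(4Hn\sum_jm_j/\delta\big)}{Mp_{\min}}},$$
*provided this number is at most one.*

*Proof.* By the multiplicative Chernoff bound, a frequency has relative error above $\varepsilon/2$ with probability at most $2e^{-Mp_{\min}\varepsilon^2/12}$. Otherwise its logarithm has error at most $\varepsilon$. Take a union bound over at most $2Hn\sum_jm_j$ frequencies. □

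## 7. Examples

We give two deterministic examples with unrestricted rewards. For $D\in\mathcal N_\infty$, let $g_\sigma$ be its potential under $\sigma$. By Lemma 4.1, $g_\sigma$ is continuous in $\sigma$. If it is the same for all full-support $\sigma$, then (2) shows that $D\in\mathrm{Sh}$. If $\sigma$ and $\sigma'$ differ only at state $s$, then $f=g_\sigma-g_{\sigma'}$ satisfies
$$f(x)=\gamma P_\sigma(x,a)f\qquad\text{for all }x\neq s\text{ and all }a.\tag{10}$$

**Proposition 7.1** (Grid world). *Let the agents move on a toroidal grid with sides at least three. Each agent can stay or move in one of four directions, and agents may share a cell. For every reward profile and almost every initial policy, any $B+n(B-1)$ updates determine each reward up to one shaping.*

*Proof.* Let $y$ and $y'$ be the positions of agent $i$ and of its opponents. Then
$$\sum_ac(a)P(s,a,b)=\Big(\sum_ac(a)\delta_{y+a}\Big)\otimes\delta_{y'+b}.$$
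For $c\neq0$ this depends on $b$, so the kernel is interactive. By Theorem 5.1(b) it remains to show that $\mathcal N_\infty=\mathrm{Sh}$.

Fix $s$. If the opponents always stay, (10) has only the zero solution: staying gives $f(x)=0$ for $x\ne s$, and a step into $s$ then gives $f(s)=0$. Hence (10) has full column rank for a dense set of $\sigma$. By continuity, $g_\sigma$ does not depend on $\sigma(s)$. This holds for every $s$. □

**Proposition 7.2** (The worst kernel). *For every $n\ge2$ and all action sets, there is a kernel with $\mathcal N_\infty=\mathrm{Sh}$ for which $\mathcal N(\sigma_1,\dots,\sigma_H)=\mathrm{Sh}$ requires $H\ge B+n(B-1)$. Thus Theorem 5.1(b) is tight for unrestricted rewards.*

*Proof.* At state $0$, own action $0$ stays and every other own action leads to state $1$. At a state $x\ne0$, one opponent profile $b_0$ stays and every other profile leads to $x+1$ modulo $n$.

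Consider the rewards that do not depend on $a$ at states $x\ne0$, and depend on $a$ only through $\mathbf 1\{a=0\}$ at state $0$. They form a space of dimension $(n+1)B$, on which each $L^i_{\boldsymbol\pi}$ has rank at most one. So $\dim\mathcal N(\sigma_1,\dots,\sigma_H)\ge(n+1)B-H$. Since $\dim\mathrm{Sh}=n$, the bound on $H$ follows.

To show $\mathcal N_\infty=\mathrm{Sh}$, take full-support policies and put $p_x=\sigma(b_0|x)\in(0,1)$. At $x\notin\{0,s\}$, equation (10) reads
$$(1-\gamma p_x)f(x)=\gamma(1-p_x)f(x+1).\tag{11}$$
If $s\ne0$, the equations at state $0$ give $f(0)=f(1)=0$. By (11), the zeros propagate forward from $1$ to $s$ and backward from $n\equiv0$ to $s+1$. So $g_\sigma$ depends only on $\sigma(0)$. For $s=0$, the same $f$ therefore satisfies (11) for every value of $p_x$. This forces $f(x)=f(x+1)=0$ for all $x\ne0$, so $g_\sigma$ is independent of $\sigma$. □

## 8. Discussion on Other Learning Frameworks

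Caliskan et al. ask how far reward recovery extends beyond MA-SPI. For $\beta<1$, update (1) is the entropy-regularized natural policy gradient method (Cen et al., 2022), run independently by each agent. All our results therefore cover these learners, with the same counts.

Two limits should be kept in mind. Like the theorem they strengthen, our results assume that the agents evaluate their policies exactly. Also, the constant $\mu$ depends on the run and has no uniform lower bound. Liu and Lin (2026) show that conditioning deteriorates when the opponent policies cluster, as they do late in a convergent run. Late rounds identify the reward, but may need many more samples.

## 9. Conclusion

One soft policy update reveals an average of the reward. A generic run reveals everything that behaviour can reveal, which for almost every kernel is the joint-action reward up to one shaping. The run needs no more updates than an experimenter who chooses the opponents' policies, and we have determined that number exactly. Lower bounds on $\mu$ under random initialization, and learners with inexact evaluation, remain open.

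## A. Proof of the Error Bound

*Proof of Theorem 6.1.* Put $C=R_{\max}+\alpha\ln m$. Fix $h\in J$ and a feasible $X$, and drop the index $h$. We bound how much the residual in (9) changes when the estimates are replaced by the true policies.

The inequality $|x-y|\le\frac{x+y}2|\ln x-\ln y|$ gives $\|\hat\pi^j(s)-\pi^j(s)\|_1\le\varepsilon$. So the joint policies, and the opponent policies, are within $N\varepsilon$ in $\ell_1$ at each state. Moreover,
$$|\hat\eta^i-\eta^i|\le\sum_a\hat\pi^i\,|\ln\hat\pi^i-\ln\pi^i|+\sum_a|\hat\pi^i-\pi^i|\,|\ln\pi^i|\le\varepsilon+(e^\varepsilon-1)\ln m\le4\varepsilon\ln m.$$
Thus $Y=X+\alpha\eta^i$ and $\hat Y=X+\alpha\hat\eta^i$ are bounded by $C$ and differ by at most $4C\varepsilon$.

Let $U=Y+\gamma PV_{\boldsymbol\pi}Y$ and $\hat U=\hat Y+\gamma PV_{\hat{\boldsymbol\pi}}\hat Y$. Both are bounded by $C/(1-\gamma)$. Since $V_{\boldsymbol\pi}Y=U_{\boldsymbol\pi}$ and $V_{\hat{\boldsymbol\pi}}\hat Y=\hat U_{\hat{\boldsymbol\pi}}$,
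$$\|\hat U-U\|_\infty\le4C\varepsilon+\gamma\Big(\|\hat U-U\|_\infty+\frac{NC\varepsilon}{1-\gamma}\Big).$$
Averaging over the opponents and using $N\ge2$,
$$\|Q^i_{\hat{\boldsymbol\pi}}\hat Y-Q^i_{\boldsymbol\pi}Y\|_\infty\le\|\hat U-U\|_\infty+\frac{NC\varepsilon}{1-\gamma}\le\frac{4C\varepsilon}{1-\gamma}+\frac{NC\varepsilon}{(1-\gamma)^2}\le\frac{3NC\varepsilon}{(1-\gamma)^2}.$$
Passing from $Q^i$ to $L^i$ at most doubles this bound. Each logit changes by at most $2\varepsilon$, so the logit term in (9) changes by at most $4\alpha\varepsilon/\beta\le3NC\varepsilon/\beta$. In total, the residual changes by at most
$$\Delta=\frac{9NC\varepsilon}{\beta(1-\gamma)^2}.$$

By (1), the true residual of $R^i$ is zero, so the optimal value of (9) is at most $\Delta$. Hence the true residual of $\hat R^i$ has norm at most $2\Delta$ for each $h\in J$. That residual equals $L^i_{\boldsymbol\pi_h}(\hat R^i-R^i)$, and the definition of $\mu$ gives the claim. □
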